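\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=0.80in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\noindent {\bf\large Rates of convergence in the law of large numbers on arbitrary groups}

\vskip 0.3cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $G$ be a group with a length function $|\cdot|$ and let $S_n=X_1\cdots X_n$ be a product of independent and identically distributed elements of $G$. If $\EE|X_1|<\infty$, then $|S_n|/n$ converges to a constant $\ell$. We show that, under this assumption alone,
\[
\sum_{n=1}^{\infty}\frac1n\,\PP\big(\big||S_n|-n\ell\big|>\epsilon n\big)<\infty\quad\mbox{for all }\epsilon>0,
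\]
and that this is best possible even for simple random walks on finitely generated groups. Namely, if $\delta_n/n$ is positive and nonincreasing, then there are a Cayley graph and an $s<\ell$ with $\PP(|S_n|\le sn)\ge\delta_n$ for all large $n$ if and only if $\sum\delta_n/n<\infty$. Thus the Hsu--Robbins theorem fails on groups, even for bounded steps. We also construct a Cayley graph on which $|S_n|/n$ satisfies no large deviation principle with speed $n$. In contrast, the logarithmic asymptotics of Li and Miao (2020) for $\PP(|S_n|>sn^{1/p})$, which assume only the weak law $|S_n|/n^{1/p}\to_{\PP}0$, hold on every group if $0<p\le1$. They can fail if $1<p<2$.

\vskip 0.3cm

\noindent {\bf Keywords}~~Laws of large numbers $\cdot$ Large deviations $\cdot$ Random walks on groups $\cdot$ Spitzer's series $\cdot$ Subadditive processes $\cdot$ Small cancellation

\vskip 0.3cm

\noindent {\bf Mathematics Subject Classification (2020)} Primary 60F10 $\cdot$ Secondary 60B15 $\cdot$ 60F15 $\cdot$ 20F65

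\section{Introduction}

In what follows, $G$ is a group with identity $o$, and $|\cdot|:G\to[0,\infty)$ is a length function:
\[
|o|=0,\qquad |g^{-1}|=|g|,\qquad |gh|\le|g|+|h|.
\]
We fix a $\sigma$-algebra on $G$ for which the product and the length are measurable. Given independent and identically distributed (i.i.d.) $G$-valued random variables $\{X,X_n;~n\ge1\}$, we write
\[
S_0=o,\qquad S_n=X_1\cdots X_n,\qquad S_{m,n}=X_{m+1}\cdots X_n .
\]
One example is a separable Banach space with its norm, where $S_n$ is a partial sum. Another is \emph{simple random walk on a Cayley graph}. Here $G$ is generated by a finite symmetric set $\Sigma$, the length is the word length with respect to $\Sigma$, and $X$ is uniformly distributed on $\Sigma$.

The law of large numbers holds in this generality. If $\EE|X|<\infty$, the theorem of Kingman (1968) gives
\begin{equation}\label{lln}
\lim_{n\to\infty}\frac{|S_n|}{n}=\ell:=\inf_{n\ge1}\frac{\EE|S_n|}{n}\quad\mbox{almost surely (a.s.) and in mean.}
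\end{equation}
The constant $\ell$ is called the drift. This paper is about the rate of convergence in \eqref{lln}.

For real sums the rate is classical. If $X$ is bounded, then $S_n/n$ satisfies the large deviation principle (LDP) of Cram\'er (1938). Under moment conditions one has the following result, in which the case $q=1$ is due to Spitzer (1956) and the direct half of the case $q=2$ to Hsu and Robbins (1947).

\begin{theorem}\label{BK}
{\rm (Baum and Katz (1965))} Let $G=\mathbb{R}$ and $q\ge1$. Then $\EE|X|^q<\infty$ and $\EE X=\mu$ if and only if
\[
\sum_{n=1}^\infty n^{q-2}\,\PP(|S_n-n\mu|>\epsilon n)<\infty\quad\mbox{for all }\epsilon>0 .
\]
\end{theorem}

Exact polynomial rates are expressed through the tail exponents
\[
\bar\beta=-\limsup_{t\to\infty}\frac{\log\PP(|X|>t)}{\log t},\qquad
\underline\beta=-\liminf_{t\to\infty}\frac{\log\PP(|X|>t)}{\log t}.
\]
After the work of Gantert (2000) and Hu and Nyrhinen (2004) on non-negative summands, Li and Miao (2020) found that the weak law by itself forces these rates, whatever the geometry of the Banach space.

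\begin{theorem}\label{LM}
{\rm (Li and Miao (2020, Theorem 2.1))} Let $G$ be a separable Banach space, let $0<p<2$, and suppose that $|S_n|/n^{1/p}\to_{\PP}0$. Then, for all $s>0$,
\begin{equation}\label{exps}
\limsup_{n\to\infty}\frac{\log\PP(|S_n|>sn^{1/p})}{\log n}=1-\frac{\bar\beta}{p},\qquad
\liminf_{n\to\infty}\frac{\log\PP(|S_n|>sn^{1/p})}{\log n}=1-\frac{\underline\beta}{p}.
\end{equation}
\end{theorem}

Both the hypothesis and the conclusion of Theorem \ref{LM} involve only the lengths $|X|$ and $|S_n|$, so they make sense on any group. This suggests a general question: how much of a rate follows from the law of large numbers and independence alone?

Known results below the drift rely on the geometry of the group. For non-elementary walks on Gromov-hyperbolic spaces, Boulanger, Mathieu, Sert, and Sisto (2023) proved an LDP under an exponential moment, and Gou\"ezel (2022) proved that $\PP(|S_n|\le sn)$ decays exponentially for $s<\ell$ with no moment assumption. Corso (2021) proved an LDP on free products. Exponential decay is not universal. The lamplighter group over $\ZZ^3$ has positive drift (Kaimanovich and Vershik (1983)), and confining the walker to a ball gives $\PP(|S_n|\le sn)\ge\exp(-C_sn^{1/3})$ for $s>0$ and large $n$. That lower bound is still far smaller than any power of $n$. The closest result valid on all groups is the lemma of Kesten (1973) and Hammersley (1974), which gives $\sum_k4^{-k}{\rm Var}|S_{2^k}|<\infty$ when $\EE|X|^2<\infty$.

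We answer the question as follows. Above the drift, the exponents of Li and Miao with $p=1$ hold on every group. Below the drift, Spitzer's case $q=1$ of Theorem \ref{BK} holds on every group, and it cannot be improved even for simple random walks on Cayley graphs. For such a walk $\PP(|S_n|\le sn)$ with $s<\ell$ can exceed $(\log n)^{-2}$ for all large $n$, and it can tend to zero arbitrarily slowly along a subsequence. Finally, there is a Cayley graph on which $|S_n|/n$ has no LDP with speed $n$. We know of no earlier Cayley graph with either behavior.

Section 2 states the results, Section 3 collects the lemmas, and Section 4 contains the proofs. The main new tool is Lemma \ref{real}. It takes a sum of independent vectors twisted by random isometries, and reproduces its norm, up to a small linear error, as the distance of a simple random walk. The use of small cancellation words to prescribe lengths comes from Ol'shanskii (1999), who realized length functions on subgroups up to multiplicative constants. His theorem does not apply here, because a walk that uses all the generators does not stay in the subgroup.

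\section{Statement of the main results}

We begin with deviations above the limit.

\begin{theorem}\label{upper}
Let $0<p\le1$ and suppose that $|S_n|/n^{1/p}\to_{\PP}\ell$, where $\ell=0$ if $p<1$ and $0\le\ell<\infty$ if $p=1$. Then \eqref{exps} holds for all $s>\ell$.
\end{theorem}

\begin{remark}
The restriction $p\le1$ is needed. Let $1<p<2$, $u=p/(2-p)$, and $\omega(t)=t/\log\log(t+16)$. The function $\omega$ is increasing and subadditive, so $|(f,x)|=\omega(\|f\|_u)$ is a length function on the wreath product $\ZZ\wr\ZZ$. Take $X=({\bf 1}_{\{0\}},\pm1)$ with a fair sign. The first component $f_n$ of $S_n$ is then the local time of simple random walk on $\ZZ$. Since $\|f_n\|_u\le n^{1/u}\|f_n\|_\infty^{1-1/u}$ and $\|f_n\|_\infty/\sqrt n$ is tight, we have $|S_n|/n^{1/p}\to_{\PP}0$.

With probability at least $\exp(-C\sqrt{\log n})$, the walk on $\ZZ$ visits at most $\sqrt n/(\log n)^{1/4}$ sites. On that event H\"older's inequality gives $\|f_n\|_u\ge n^{1/p}(\log n)^{(1-1/u)/4}$. Hence $\PP(|S_n|>sn^{1/p})=n^{-o(1)}$ for every $s>0$, although $\bar\beta=\infty$.
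\end{remark}

Our second result is Spitzer's theorem for an arbitrary group.

\begin{theorem}\label{spitzer}
(i)~~If $\EE|X|<\infty$ and $\ell$ is the drift, then
\begin{equation}\label{series}
\sum_{n=1}^{\infty}\frac1n\,\PP\big(\big||S_n|-n\ell\big|>\epsilon n\big)<\infty
\end{equation}
for all $\epsilon>0$. Conversely, if \eqref{series} holds for some real $\ell$ and some $\epsilon>0$, then $\EE|X|<\infty$.\\
(ii)~~If $|X|\le1$ a.s. and $0<\epsilon\le\ell$, then
\[
\sum_{n=1}^{\infty}\frac1n\,\PP\big(|S_n|\le(\ell-\epsilon)n\big)\le5\log\frac3\epsilon .
\]
\end{theorem}

\begin{remark}
The bound in (ii) depends neither on the group nor on the step distribution. Its order $\log(1/\epsilon)$ is attained by Bernoulli sums, by the central limit theorem. When $\EE|X|^2<\infty$, the convergence in \eqref{series} is essentially contained in the argument of Kesten and Hammersley. We apply their doubling computation to a covering number instead of $|S_n|$, which removes the second moment and gives (ii).
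\end{remark}

The central result of the paper shows that bounded steps can imitate heavy tails below the drift.

\begin{theorem}\label{main}
Let $\delta_n>0$, $n\ge1$, be such that $\delta_n/n$ is nonincreasing, $\sum\delta_n/n<\infty$, and $\log\delta_n=o(n)$. Write
\[
\bar\gamma=-\limsup_{n\to\infty}\frac{\log\delta_n}{\log n},\qquad
\underline\gamma=-\liminf_{n\to\infty}\frac{\log\delta_n}{\log n}.
\]
For every $0<\epsilon<1/4$ there is a Cayley graph on which simple random walk has drift $\ell\ge1-\epsilon$ and satisfies the following for every integer $j\ge1$.\\
(i)~~If $s>\frac1{j+1}+\epsilon$, then $\liminf_{n\to\infty}\delta_n^{-j}\,\PP(|S_n|\le sn)>0$.\\
(ii)~~If $\frac1{j+1}+\epsilon<s<\frac1j-\epsilon$, then
\[
\limsup_{n\to\infty}\frac{\log\PP(|S_n|\le sn)}{\log n}=-j\bar\gamma,\qquad
\liminf_{n\to\infty}\frac{\log\PP(|S_n|\le sn)}{\log n}=-j\underline\gamma .
\]
\end{theorem}

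Theorems \ref{spitzer} and \ref{main} together give an exact criterion.

\begin{theorem}\label{iff}
Let $\delta_n>0$, $n\ge1$, be such that $\delta_n/n$ is nonincreasing. The following statements are equivalent.\\
(i)~~$\sum_{n=1}^\infty\delta_n/n<\infty$.\\
(ii)~~There are a Cayley graph and a number $s$, smaller than the drift of its simple random walk, such that $\PP(|S_n|\le sn)\ge\delta_n$ for all large $n$.
\end{theorem}

\begin{remark}
(a) Take $\delta_n=(\log(n+2))^{-2}$ in Theorem \ref{iff}. Then $\sum n^{q-2}\PP(|S_n|\le sn)=\infty$ for every $q>1$, although $|X|=1$. Since $\EE|S_n|\ge n\ell$, we also get ${\rm Var}|S_n|\ge cn^2/(\log n)^2$ for large $n$.

(b) Given any sequence $\epsilon_n\to0$, choose $n_1<n_2<\cdots$ with $\epsilon_{n_i}\le2^{-i}$ and put $\delta_n=n\sum_{i:\,n_i\ge n}2^{-i}/n_i$. Theorem \ref{iff} gives a Cayley graph and an $s<\ell$ with $\PP(|S_n|\le sn)\ge\epsilon_n$ for infinitely many $n$.

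(c) Every pair $0\le\bar\gamma\le\underline\gamma\le\infty$ occurs in Theorem \ref{main}. Take $\delta_n=n\min_{k\le n}k^{-1-\gamma_k}(\log(k+2))^{-2}$, where $\gamma_k=\underline\gamma\wedge\log k$ on a sufficiently sparse infinite set and $\gamma_k=\bar\gamma\wedge\log k$ elsewhere.
\end{remark}

Our last result concerns Cram\'er's theorem.

\begin{theorem}\label{noldp}
There are a Cayley graph and numbers $0<s<s'<1$ such that simple random walk satisfies
\[
\liminf_{n\to\infty}\frac1n\log\PP(|S_n|>sn)<\limsup_{n\to\infty}\frac1n\log\PP(|S_n|\ge s'n).
\]
Consequently $|S_n|/n$ does not satisfy an LDP with speed $n$, for any rate function.
\end{theorem}

\begin{remark}
For countable $G$, the formula $\pi(g){\bf 1}_x=\exp(|gx|-|x|){\bf 1}_{gx}$ defines a representation on $\ell^2(G)$ with $\log\|\pi(g)\|=|g|$. The phenomena in Theorems \ref{main}--\ref{noldp} therefore also occur for the logarithm of the norm of a product of i.i.d. invertible operators on Hilbert space, drawn from a finite set. The groups we construct are non-amenable, and we do not claim that they are finitely presented.
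\end{remark}

\section{Preliminary lemmas}

The first two lemmas replace the symmetrization and moment inequalities used in Banach spaces.

\begin{lemma}\label{big}
If $t,u>0$ and $\max_{k\le n}\PP(|S_k|>t)\le1/2$, then
\[
\PP(|S_n|>u)\ge\tfrac1{32}\min\{1,\,n\PP(|X|>u+2t)\}.
\]
\end{lemma}

\noindent{\it Proof}~~Let $Z$ count the $k\le n$ for which $|X_k|>u+2t$, $|S_{k-1}|\le t$, and $|S_{k,n}|\le t$. Since $X_k=S_{k-1}^{-1}S_nS_{k,n}^{-1}$, the event $Z>0$ implies $|S_n|>u$. With $x=n\PP(|X|>u+2t)$ we have $\EE Z\ge x/4$ and $\EE Z^2\le x+x^2$. The Cauchy--Schwarz inequality gives $\PP(Z>0)\ge x/(16(1+x))$.~~$\Box$

\vskip 0.2cm

The next lemma follows the stopping argument of Hoffmann-J{\o}rgensen (1974); see Khare and Rajaratnam (2017) for versions in metric semigroups.

\begin{lemma}\label{HJ}
If $t,y>0$ and $\max_{k\le m}\PP(|S_k|>t)\le1/3$, then for all $k\le m$ and all integers $i\ge1$,
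\[
\PP\Big(|S_k|>i(2t+y),~\max_{l\le k}|X_l|\le y\Big)\le2^{-i}.
\]
\end{lemma}

\noindent{\it Proof}~~Let $\tau_0=0$ and $\tau_{i+1}=\inf\{l>\tau_i:|S_{\tau_i,l}|>2t\}$. Conditioning on $\tau_1$ gives $\frac23\PP(\tau_1\le m)\le\PP(|S_m|>t)\le\frac13$. Hence $\PP(\tau_i\le m)\le2^{-i}$ by the strong Markov property. If $\tau_i>k$ and the first $k$ steps have length at most $y$, then $|S_k|\le(i-1)(2t+y)+2t$.~~$\Box$

\vskip 0.2cm

We shall need the following multiplicative form of the Kesten--Hammersley computation.

\begin{lemma}\label{KH}
Let $0<\rho\le1$, and let $U_n$, $n\ge1$, be random variables with $0\le U_n\le n$ and $\EE U_n\ge\rho n$. Suppose that $U_{2n}$ and $U_{2n+1}$ are stochastically dominated by $U_n+U_n'+1$, where $U_n'$ is an independent copy of $U_n$. Then
\[
\sum_{n=1}^\infty\frac1n\,\PP(U_n=0)\le5\log\frac3\rho .
\]
\end{lemma}

\noindent{\it Proof}~~Put $u_n=\PP(U_n=0)$ and $x_n=(\EE U_n^2)^{1/2}/n\in[\rho,1]$. Since $(\EE U_n)^2\le(1-u_n)\EE U_n^2$, we have $\EE(U_n+U_n')^2\le(4-2u_n)\EE U_n^2$. Therefore
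\begin{equation}\label{rec}
\max\{x_{2n},x_{2n+1}\}\le x_ne^{-u_n/4}+\frac1{2n}.
\end{equation}
Fix $t\in[1,2)$ and let $n_k=\lfloor t2^k\rfloor$, so that $n_{k+1}\in\{2n_k,2n_k+1\}$. Let $k_0$ be the least integer with $2^{-k_0}\le\rho/2$. Iterating \eqref{rec} from $k_0$ gives
\[
\rho\le\exp\Big(-\frac14\sum_{k\ge k_0}u_{n_k}\Big)+2^{-k_0},\qquad\mbox{hence}\qquad\sum_{k\ge k_0}u_{n_k}\le4\log\frac2\rho .
\]
If $t$ is uniform on $[1,2)$, then $n_k$ takes each integer value $n\in[2^k,2^{k+1})$ with probability $2^{-k}\ge1/n$. Integrating in $t$, we obtain $\sum_{n\ge2^{k_0}}u_n/n\le4\log(2/\rho)$. The terms with $n<2^{k_0}<4/\rho$ add at most $1+\log(4/\rho)$, and $1+6\log2<5\log3$.~~$\Box$

\vskip 0.2cm

We now prepare the constructions. Let $K$ be a free group with word length $|\cdot|_K$. Let $\mathcal R$ be a set of cyclically reduced words, none of which is a proper power or a cyclic permutation of another one or of its inverse. Let $\mathcal R^*$ consist of all cyclic permutations of these words and of their inverses. Condition $C'(\lambda)$ says that every common prefix of two distinct words $R,R'\in\mathcal R^*$ is shorter than $\lambda|R|_K$.

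Part (i) of the next lemma is Greendlinger's lemma; see Lyndon and Schupp (1977, Chapter V, Theorem 4.4). Part (ii) is a standard consequence of the asphericity of such presentations; see Collins and Huebschmann (1982) and Ol'shanskii (1991, Sections 13 and 31).

\begin{lemma}\label{sc}
Suppose that $\mathcal R$ satisfies $C'(\lambda)$ with $\lambda\le1/6$, and let $\mathcal N$ be its normal closure in $K$.\\
(i)~~Every nontrivial reduced word in $\mathcal N$ contains a prefix of some $R\in\mathcal R^*$ of length greater than $(1-3\lambda)|R|_K$.\\
(ii)~~The group $\mathcal N/[K,\mathcal N]$ is free abelian, and the elements of $\mathcal R$ form a basis.
\end{lemma}

Let $F$ be the free group on $a,b$, with word length $|\cdot|_F$. For an integer $r\ge1$, put $V=F\times\{1,\dots,r\}$, and let $M$ be the group of finitely supported functions $V\to\ZZ$. The group $F$ acts on $V$ and on $M$ by left translation.

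Given a rational $\kappa\in(0,1/2)$, we define the \emph{deposit process} $(Q_n,f_n)\in F\times M$. It starts at $(o,0)$ and has independent steps of three types.
\begin{itemize}
\item With probability $\kappa$, step $k$ is a \emph{move}: $Q_{k-1}$ is multiplied on the right by a uniform element of $\{a^{\pm1},b^{\pm1}\}$, and $f_k=f_{k-1}$.
\item With probability $\kappa$, it is a \emph{pause}: nothing changes.
\item With probability $1-2\kappa$, it is a \emph{deposit}: $Q_k=Q_{k-1}$ and $f_k=f_{k-1}\pm{\bf 1}_{v_k}$, where $v_k=(Q_k,i)$ and the sign and the index $i$ are uniform and independent.
\end{itemize}
Let $N_n$ be the number of moves and pauses among the first $n$ steps.

\begin{lemma}\label{real}
Let $\|\cdot\|$ be an $F$-invariant norm on the finitely supported real functions on $V$, with $\|{\bf 1}_v\|=1$ for all $v$. For every $0<\eta<1$ there are a Cayley graph, a constant $C$, and a coupling of its simple random walk with the deposit process such that
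\begin{equation}\label{couple}
\big|\,|S_n|-\|f_n\|\,\big|\le\eta n+N_n+C\quad\mbox{for all }n\ge1 .
\end{equation}
\end{lemma}

\noindent{\it Proof}~~{\it Step 1: code words.} Let $M_n$ be the set of possible values of $f_n$; it has at most $(2r+5)^n$ elements. Fix an integer $h\ge12/\eta$ and a finite alphabet $\mathcal A$ with at least $(2r+6)^{h/\eta}$ letters. To each pair $(n,f)$ with $n\ge1$ and $f\in M_n$, assign a word $d=d(n,f)$ over $\mathcal A$ of length $\lceil(\|f\|+\eta n)/h\rceil$, in such a way that different pairs receive different words. This is possible: a pair that needs length $L$ has $n\le hL/\eta$, and there are at most $(2r+6)^{hL/\eta}$ such pairs.

Let $K$ be the free group on $\mathcal A$ and $h$ further letters $z_1,\dots,z_h$, and put
\[
R(n,f)=z_1d\,z_2d\cdots z_hd .
\]
Then
\begin{equation}\label{lenR}
\|f\|\le|R(n,f)|_K\le\|f\|+\eta n+2h .
\end{equation}
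Let $\mathcal R$ be the set of these words. They involve no inverse letters, and each contains $z_1$ exactly once. A prefix of a word in $\mathcal R^*$ that contains two of the letters $z_i^{\pm1}$ determines $d$, the sign, and the starting position, and hence the whole word. A common prefix of two distinct words thus has length at most $2|d|_K+1$. So $\mathcal R$ satisfies $C'(2/h)$.

By Lemma \ref{sc} (ii), there is a homomorphism $\phi:\mathcal N\to M$, invariant under conjugation by $K$, such that $\phi(R(n,f))=f$ for every pair. We claim that
\begin{equation}\label{lip}
(1-\eta)\|\phi(u)\|\le|u|_K\quad\mbox{for all }u\in\mathcal N .
\end{equation}
If $u$ is nontrivial, Lemma \ref{sc} (i) writes its reduced word as $u_1Au_2$, where $R=AB\in\mathcal R^*$ and $|A|_K-|B|_K>(1-12/h)|R|_K$. Then $u=(u_1Ru_1^{-1})u'$, where $u'=u_1B^{-1}u_2\in\mathcal N$ and $|u'|_K<|u|_K-(1-\eta)|R|_K$. By \eqref{lenR}, $\|\phi(u_1Ru_1^{-1})\|\le|R|_K$. Thus \eqref{lip} follows by induction on $|u|_K$.

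{\it Step 2: the group.} Consider the wreath product
\[
W=(\ZZ^r\times K)\wr F=\Big(M\times\bigoplus_{x\in F}K\Big)\rtimes F .
\]
It is generated by the deposit letters $\pm{\bf 1}_{(o,i)}$, the move letters $a^{\pm1},b^{\pm1}$, and the \emph{code letters}, which are the generators of the copy of $K$ at $o$ and their inverses. For $u=(u_x)\in\bigoplus_{x\in F}\mathcal N$, put $\Phi(u)=\sum_xx\cdot\phi(u_x)$. The map $\Phi$ is a homomorphism, commutes with the action of $F$, and is invariant under conjugation by $\bigoplus K$. Hence
\[
H=\Big\{(-\Phi(u),u,o):u\in\bigoplus_{x\in F}\mathcal N\Big\}
\]
is a normal subgroup of $W$. Let $\Gamma=W/H$, with the word length $|\cdot|_\Gamma$ given by these letters. In $\Gamma$, the word $R(n,f)$ represents the element $f$ of $M$.

{\it Step 3: the word length.} A word $w$ of length $n$ drives the deposit process if its code letters are read as pauses. Its value in $W$ is $(f_n,k,Q_n)$, where $\sum_x|k_x|_K$ is at most the number of code letters in $w$. Let $w^\circ$ be $w$ with the deposit letters deleted. Then $w$ and $R(n,f_n)w^\circ$ are equal in $\Gamma$, so \eqref{lenR} gives
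\[
|w|_\Gamma\le\|f_n\|+\eta n+2h+N_n .
\]
Conversely, let $w'$ be a shortest word equal to $w$ in $\Gamma$. Its value in $W$ has the form $(f',k',Q_n)$, where $u=k'k^{-1}\in\bigoplus\mathcal N$ and $f_n=f'+\Phi(u)$. The norm $\|f'\|$ is at most the number of deposit letters in $w'$. By \eqref{lip} and the invariance of the norm,
\[
(1-\eta)\|f_n\|\le\|f'\|+\sum_x|k'_x|_K+\sum_x|k_x|_K\le|w|_\Gamma+N_n .
\]
Since $\|f_n\|\le n$, this proves \eqref{couple} with $|w|_\Gamma$ in place of $|S_n|$.

{\it Step 4: uniform steps.} Let $\nu$ be the probability on letters that gives masses $1-2\kappa$, $\kappa$, $\kappa$ to the deposit, move, and code letters, uniformly within each class. It is symmetric and has rational values. In a large finite cyclic group $Z$, choose pairwise disjoint nonempty sets $Z_y$, indexed by the letters $y$, with $Z_{y^{-1}}=-Z_y$ and with sizes proportional to $\nu(y)$. Let $G$ be the subgroup of $\Gamma\times Z$ generated by the symmetric set $\Sigma=\{(y,z):z\in Z_y\}$.

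A uniform element of $\Sigma$ determines a letter with law $\nu$, and this defines the coupling. The projection $G\to\Gamma$ has finite kernel and maps $\Sigma$ onto the set of letters. It therefore changes word lengths by a bounded amount, and \eqref{couple} follows.~~$\Box$

\vskip 0.2cm

Our norms come from graphs. Given an $F$-invariant graph on $V$ without loops, call a set $I\subseteq V$ \emph{stable} if it contains no edge, and put
\begin{equation}\label{norm}
\|f\|=\sup\Big\{\sum_{v\in I}|f(v)|:I\mbox{ is stable}\Big\}.
\end{equation}
This norm satisfies the assumptions of Lemma \ref{real}. Let $\Delta_n$ be the number of deposit times $k\le n$ such that $v_{k'}=v_k$ for some deposit time $k'\in(k,n]$.

\begin{lemma}\label{stable}
Apply Lemma \ref{real} to the norm \eqref{norm}. If $T\subseteq\{1,\dots,n\}$ is a set of deposit times and $\{v_k:k\in T\}$ is stable, then
\[
|S_n|\ge\#T-2\Delta_n-N_n-\eta n-C .
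\]
\end{lemma}

\noindent{\it Proof}~~A vertex that receives $u\ge2$ deposits contributes $u-1\ge u/2$ to $\Delta_n$. So all but at most $2\Delta_n$ of the times $k\in T$ make the only deposit at $v_k$ up to time $n$, and for these $|f_n(v_k)|=1$. Hence $\|f_n\|\ge\#T-2\Delta_n$, and we apply \eqref{couple}.~~$\Box$

\vskip 0.2cm

The process $Q_n$ is a lazy simple random walk on the $4$-regular tree. The following facts are standard; see Woess (2000). The third holds because the transition operator has norm $1-\kappa(1-\sqrt3/2)$, by Kesten (1959).

\begin{lemma}\label{tree}
For every $g\in F$:\\
(i)~~$\PP(Q_n=g\mbox{ for some }n\ge0)=3^{-|g|_F}$;\\
(ii)~~$\sum_{n\ge0}\PP(Q_n=g)\le3/(2\kappa)$;\\
(iii)~~$\PP(Q_n=g)\le e^{-\kappa n/8}$ for all $n$.\\
Moreover, $|Q_n|_F/n\to\kappa/2$ a.s.
\end{lemma}

\section{Proofs of the main results}

{\it Proof of Theorem \ref{upper}}~~The hypothesis implies that, for every $\epsilon>0$,
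\begin{equation}\label{unif}
\max_{k\le n}\PP\big(|S_k|>(\ell+\epsilon)n^{1/p}\big)\to0 .
\end{equation}
By Lemma \ref{big}, for large $n$,
\[
\PP(|S_n|>sn^{1/p})\ge\tfrac1{32}\min\big\{1,\,n\PP\big(|X|>(s+2\ell+2)n^{1/p}\big)\big\}.
\]
The left side tends to zero, so the minimum is eventually its second term. The tail of $|X|$ is monotone. Hence, for any $A,q>0$, the upper and lower limits of $\log\PP(|X|>An^{1/q})/\log n$ are $-\bar\beta/q$ and $-\underline\beta/q$. This proves the two lower bounds in \eqref{exps}.

For the upper bounds, fix $q>p$ and $\epsilon>0$ with $\ell+2\epsilon<s$. Put $m=\lceil n^{p/q}\rceil$, and split $\{1,\dots,n\}$ into $J=\lceil n/m\rceil$ consecutive blocks of at most $m$ indices. Let $W_i$ be $m^{-1/p}$ times the length of the product over block $i$ if all steps in that block have length at most $n^{1/q}$, and let $W_i=0$ otherwise. The $W_i$ are independent.

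Since $n^{1/q}\le m^{1/p}$, Lemma \ref{HJ} and \eqref{unif} give $\PP(W_i>k(2\ell+3))\le2^{-k}$ for all $i,k$, once $n$ is large. Together with \eqref{unif}, these uniform tails imply $\max_i\EE W_i\le\ell+o(1)$. They also give $\EE e^{\lambda W_i}\le1+\lambda\EE W_i+C\lambda^2$ for small $\lambda>0$, with $C$ independent of $n$. Thus, for a fixed small $\lambda$ and all large $n$, we have $\EE e^{\lambda W_i}\le e^{\lambda(\ell+\epsilon)}$, and so
\[
\PP\Big(\sum_{i=1}^JW_i>(\ell+2\epsilon)J\Big)\le e^{-\lambda\epsilon J}.
\]
Because $p\le1$, we have $Jm^{1/p}\le(1+o(1))n^{1/p}$. The triangle inequality now gives, for large $n$,
\[
\PP(|S_n|>sn^{1/p})\le n\PP(|X|>n^{1/q})+e^{-\lambda\epsilon J}.
\]
The last term decays faster than any power of $n$. The two limits in \eqref{exps} are therefore at most $1-\bar\beta/q$ and $1-\underline\beta/q$. It remains to let $q$ decrease to $p$.~~$\Box$

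\vskip 0.3cm

{\it Proof of Theorem \ref{spitzer}}~~Assume $\EE|X|<\infty$. We first treat deviations below the drift, for which we may suppose that $s=\ell-\epsilon\ge0$. Call an integer interval $(i,k]$ \emph{short} if $|S_{i,k}|\le s(k-i)$. Let $U_n$ be the least number of points of $(0,n]$ left uncovered by a family of disjoint short subintervals of $(0,n]$. Then
\begin{equation}\label{zero}
\PP(|S_n|\le sn)\le\PP(U_n=0).
\end{equation}
Covering $(0,n]$ and $(n,2n]$ separately gives the stochastic domination required in Lemma \ref{KH}. The triangle inequality, applied to an optimal family, gives for every $A>0$
\[
|S_n|\le sn+AU_n+\sum_{i=1}^n(|X_i|-A)^+ .
\]
Since $\EE|S_n|\ge n\ell$, it follows that
\[
\EE U_n\ge\rho n,\qquad\mbox{where}\quad\rho=\frac{\epsilon-\EE(|X|-A)^+}{A}.
\]
For large $A$ we have $\rho>0$, so Lemma \ref{KH} and \eqref{zero} give $\sum n^{-1}\PP(|S_n|\le sn)<\infty$. If $|X|\le1$, we take $A=1$. Then $\rho=\epsilon$, which proves (ii).

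For deviations above the drift, choose $m$ with $\EE|S_m|<(\ell+\epsilon/2)m$. For $n\ge m$ and $k=\lfloor n/m\rfloor$,
\[
\PP\big(|S_n|>(\ell+\epsilon)n\big)\le\PP\Big(\sum_{i=1}^k|S_{(i-1)m,im}|>(\ell+\epsilon/2)mk\Big)+m\,\PP\Big(|X|>\frac{\epsilon n}{2m}\Big).
\]
After division by $n$, the first term is summable by Theorem \ref{BK} with $q=1$, and the second because $\EE|X|<\infty$. This proves \eqref{series}.

For the converse, choose $A>0$ such that $\pi_n=\PP(|S_n|>An)$ satisfies $\sum\pi_n/n<\infty$. If $k\le n<i\le2n$, then $|S_k|\le|S_{k+i}|+|S_{k,k+i}|$, so $\PP(|S_k|>5An)\le\pi_{k+i}+\pi_i$. Averaging over $i$ gives
\[
\max_{k\le n}\PP(|S_k|>5An)\le\frac2n\sum_{n<i\le3n}\pi_i\to0 .
\]
By Lemma \ref{big}, the sequence $\min\{1/n,\PP(|X|>11An)\}$ is summable. Being nonincreasing, it is $o(1/n)$, so it eventually equals $\PP(|X|>11An)$. Hence $\EE|X|<\infty$.~~$\Box$

\vskip 0.3cm

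{\it Proof of Theorem \ref{main}}~~Put $\eta=\epsilon/17$. Choose a positive rational $\kappa\le\eta/2$ and an integer $r\ge3/(2\kappa\eta)$. Define $c_0$ by $2c_0\sum_t\delta_t/t=\eta$, and for each integer $t\ge1$ let $m(t)\ge1$ be the integer with
\begin{equation}\label{mt}
\frac{c_0\delta_t}{3t}<3^{-m(t)}\le\frac{c_0\delta_t}{t}.
\end{equation}
Then $m(t)$ is nondecreasing and $m(t)=o(t)$. Also $\delta_t\to0$, because $\delta_t/t$ is nonincreasing and summable. Let
\[
D=\big\{g\in F\setminus\{o\}:\mbox{the reduced word of $g$ contains }a^{m(|g|_F)}\mbox{ or }a^{-m(|g|_F)}\big\}.
\]
This set is symmetric. Join $(x,i)$ and $(y,i')$ in $V$ when $x^{-1}y\in D$, and take the Cayley graph given by Lemma \ref{real} for the norm \eqref{norm}. The idea is that a single long run of the letter $a$ prevents deposits on its two sides from being counted together, while such runs are rare enough to leave the drift close to one.

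{\it Step 1: the drift.} A walk that reaches $D$ visits some $g\in D$ that has no proper prefix in $D$. If $|g|_F=t$, then $g$ ends with $a^{\pm m(t)}$, since $m$ is nondecreasing. There are at most $2\cdot3^{t-m(t)}$ such words. Lemma \ref{tree} (i) gives
\begin{equation}\label{hit}
\PP(Q_n\in D\mbox{ for some }n)\le2\sum_{t\ge1}3^{-m(t)}\le\eta .
\end{equation}
For an integer $L\ge1$, call a time $k$ \emph{$L$-spoiled} if one of the following holds:
\begin{itemize}
\item step $k$ is not a deposit;
\item $Q_k^{-1}Q_{k'}\in D$ for some $k'\in(k,k+L]$;
\item step $k$ is a deposit, and $v_{k'}=v_k$ for some deposit time $k'\in(k,k+L]$.
\end{itemize}
Each possibility has probability at most $\eta$. For the second this is \eqref{hit}, and for the third it follows from Lemma \ref{tree} (ii) and the choice of $r$. Let $Y_{n,L}$ count the $L$-spoiled times in $\{1,\dots,n\}$. Then $N_n\le Y_{n,L}$ and $\EE Y_{n,L}\le3\eta n$.

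Take $L=n$. The unspoiled times give a stable set, and $\Delta_n\le Y_{n,n}$. By Lemma \ref{stable}, $|S_n|\ge n-4Y_{n,n}-\eta n-C$. Hence $\ell\ge1-13\eta\ge1-\epsilon$.

{\it Step 2: proof of (i).} Put $\sigma=\kappa/2$ and fix $0<\zeta<\min\{\eta,1/(2j+2)\}$. For $k\le n$, let $c_k$ be the length of the common prefix of $Q_k$ and $Q_n$, so that
\[
2c_k=|Q_k|_F+|Q_n|_F-|Q_k^{-1}Q_n|_F .
\]
By the last assertion of Lemma \ref{tree}, applied to the walk and to its time reversal, the event
\[
E_n=\Big\{N_n\le2\eta n,~\max_{k\le n}|c_k-\sigma k|\le\zeta\sigma n\Big\}
\]
has probability tending to one. It depends only on the types of the steps and on the mutual distances of $Q_0,\dots,Q_n$. The automorphisms of the tree that fix $o$ preserve the joint law of the types and the path, and they act transitively on each sphere. Therefore, conditionally on $E_n$ and on $|Q_n|_F$, the word $Q_n$ is uniform among the reduced words of its length. Its letters then form a Markov chain in which each letter is uniform among the three that do not cancel the preceding one.

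For $l=1,\dots,j$, consider the window of positions
\[
J_l=\Big(\frac{l}{j+1}\,\sigma n,\ \Big(\frac{l}{j+1}+\zeta\Big)\sigma n\Big].
\]
These windows are disjoint, and on $E_n$ they lie inside the word $Q_n$. Write $m=m(n)$, let $w\sim\zeta\sigma n$ be the number of positions in $J_l$, and condition also on the letters before $J_l$. The two-step transition probabilities of the chain are at least $2/9$. Hence the word $ba^m$ starts at each of $w-m-1$ positions, and lies within $J_l$, with probability at least $\frac29\,3^{-m}$. Two occurrences cannot overlap, so it starts at two given positions with probability at most $3^{-2m}$.

By Bonferroni's inequality, $J_l$ contains $a^m$ with conditional probability at least
\[
\tfrac29(w-m-1)3^{-m}-w^23^{-2m}\ge c\,\delta_n
\]
for large $n$, with a constant $c>0$. Here we used \eqref{mt}, $m=o(n)$, and $\delta_n\to0$. Thus, with probability at least $\frac12(c\delta_n)^j$, the event $E_n$ occurs and every window contains $a^m$. We show that this forces $|S_n|\le sn$.

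Let $k,k'\le n$ satisfy $k'-k\ge(\frac1{j+1}+3\zeta)n$, and let $l$ be the least integer with $\frac l{j+1}\ge\frac kn+\zeta$. Then $\frac l{j+1}<\frac{k'}n-2\zeta$. Consequently $1\le l\le j$ and $J_l\subseteq(c_k,c_{k'}]$. The reduced word of $Q_k^{-1}Q_{k'}$ contains the letters of $Q_n$ in positions $c_k+1,\dots,c_{k'}$, and hence contains $a^{m(n)}$. Its length is at most $n$, so it belongs to $D$.

The deposits made in any stable set therefore occur within a time interval of length less than $(\frac1{j+1}+3\zeta)n$. This gives $\|f_n\|\le(\frac1{j+1}+3\zeta)n+1$. By \eqref{couple},
\[
|S_n|\le\Big(\frac1{j+1}+6\eta\Big)n+C+1\le sn
\]
for large $n$. This proves (i), and with it the lower bounds in (ii).

{\it Step 3: the upper bounds in (ii).} Fix $0<\theta<1$, and put $L=\lceil n^\theta\rceil$ and $t=\lfloor\kappa L/16\rfloor$. We take $n$ so large that $t\ge1$, and consider three exceptional events.

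The first is $\{Y_{n,L}>4\eta n\}$. Whether $k$ is $L$-spoiled depends only on steps $k,\dots,k+L$. Hoeffding's inequality, applied in each residue class modulo $L+1$, gives
\begin{equation}\label{e1}
\PP(Y_{n,L}>4\eta n)\le(L+1)\exp\big(-2\eta^2\lfloor n/(L+1)\rfloor\big).
\end{equation}
The second is that the walk $Q$ advances too slowly over some long interval. Fewer than $2\cdot3^t$ elements of $F$ have length less than $t$, so Lemma \ref{tree} (iii) gives
\begin{equation}\label{e2}
\PP\big(|Q_k^{-1}Q_{k'}|_F<t\mbox{ for some }k,k'\le n\mbox{ with }k'-k>L\big)\le2n^2e^{-\kappa L/20}.
\end{equation}
For the third, let $\tau_0=0$, and let $\tau_{i+1}$ be the least $k'>\tau_i$ such that $Q_k^{-1}Q_{k'}=a^{\pm m(t)}$ for some $k\in[\tau_i,k')$. Lemma \ref{tree} (i) gives $\PP(\tau_1\le n)\le2n3^{-m(t)}$. By the strong Markov property and \eqref{mt},
\begin{equation}\label{e3}
\PP(\tau_j\le n)\le(2c_0n\delta_t/t)^j .
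\end{equation}

Suppose that none of the three events occurs. Some interval $[\tau_i,\tau_{i+1})$ with $i<j$ contains at least $n/j$ points of $\{1,\dots,n\}$. Let $T$ consist of those points that are not $L$-spoiled. We claim that $g=Q_k^{-1}Q_{k'}\notin D$ for all $k<k'$ in $T$.

If $k'-k\le L$, this holds because $k$ is not spoiled. If $k'-k>L$, then $|g|_F\ge t$, so $g\in D$ would imply that $g$ contains $a^{\pm m(t)}$. Between times $k$ and $k'$ the walk visits, in order, all vertices of the geodesic from $Q_k$ to $Q_{k'}$. We would then have $\tau_{i+1}\le k'$, a contradiction.

Thus $\{v_k:k\in T\}$ is stable. Two deposits made at the same vertex by time $n$ are at most $L$ steps apart, so $\Delta_n\le Y_{n,L}$. Lemma \ref{stable} now gives
\[
|S_n|\ge\frac nj-4Y_{n,L}-\eta n-C\ge\Big(\frac1j-\epsilon\Big)n-C>sn
\]
for large $n$. The bounds \eqref{e1} and \eqref{e2} decay faster than any power of $n$. Hence, by \eqref{e3},
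\[
\PP(|S_n|\le sn)\le(2c_0n\delta_t/t)^j+O(n^{-A})\quad\mbox{for every }A>0 .
\]
As $n\to\infty$, the integer $t$ takes all large values and $\log t/\log n\to\theta$. The two limits in (ii) are therefore at most $j(1-\theta-\theta\bar\gamma)$ and $j(1-\theta-\theta\underline\gamma)$. Letting $\theta$ increase to $1$ finishes the proof.~~$\Box$

\vskip 0.3cm

{\it Proof of Theorem \ref{iff}}~~Theorem \ref{spitzer} shows that (ii) implies (i). Assume (i) and put $x_n=\delta_n/n$. By dominated convergence, $\sum_nx_{n\vee k}\to0$ as $k\to\infty$. Choose $k_1<k_2<\cdots$ with $\sum_nx_{n\vee k_i}\le2^{-i}$, and define
\[
\delta_n'=n\Big(n^{-2}+\sum_{i\ge1}x_{n\vee k_i}\Big).
\]
This sequence satisfies the hypotheses of Theorem \ref{main}, and $\delta_n'/\delta_n\to\infty$. Part (i) of that theorem, applied to $\delta_n'$ with $\epsilon=1/10$, $j=1$, and $s=3/4$, gives (ii).~~$\Box$

\vskip 0.3cm

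{\it Proof of Theorem \ref{noldp}}~~Put
\[
\eta=10^{-4},\qquad\kappa=\eta^2,\qquad s=\tfrac13+\tfrac1{1000},\qquad s'=\tfrac13+\tfrac1{100},
\]
and let $r\ge6/(\kappa\eta)$ be a multiple of $3$. Call $(x,i)\in V$ \emph{red} if $i\le r/3$ and \emph{blue} otherwise. Let $n_1=4$ and $n_{l+1}=n_l^8$, and let $\langle b\rangle$ be the subgroup of $F$ generated by $b$. We join $(x,i)$ and $(y,i')$ in exactly two cases:
\begin{itemize}
\item both are blue and $x^{-1}y\notin\langle b\rangle$;
\item they have different colors and $\sqrt{n_l}\le|x^{-1}y|_F\le n_l$ for some $l$.
\end{itemize}
Take the Cayley graph given by Lemma \ref{real} for the norm \eqref{norm}.

{\it Step 1: the times $n=n_l$.} By Hoeffding's inequality, outside an event of probability at most $2e^{-2\eta^2n}$, we have $N_n\le2\eta n$ and there are at most $(\frac13+\eta)n$ red deposits. Suppose that these bounds hold and that $|S_n|>sn$. For large $n$, \eqref{couple} gives $\|f_n\|>(\frac13+\eta)n$. So some stable subset $I$ of the support of $f_n$ has received more than $(\frac13+\eta)n$ deposits, and it must contain a blue vertex $(y,i)$.

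Any two sites visited by time $n$ are at distance at most $n$. By the definition of the edges, every $(x,i')\in I$ therefore satisfies
\[
y^{-1}x\in B_n:=\{b^u:|u|\le n\}\cup\{g\in F:|g|_F<\sqrt n\}.
\]
The first and last times $k,k'\le n$ of a deposit in $I$ satisfy $k'-k\ge n/3$ and $Q_k^{-1}Q_{k'}\in B_n^{-1}B_n$. The last set has $e^{o(n)}$ elements. By Lemma \ref{tree} (iii), such times exist with probability at most $e^{-\kappa n/24+o(n)}$. Since $2\eta^2>\kappa/24$, we conclude that
\begin{equation}\label{bad}
\liminf_{n\to\infty}\frac1n\log\PP(|S_n|>sn)\le-\frac\kappa{24}.
\end{equation}

{\it Step 2: the times $n=n_l^2$.} Let $n'=\lfloor n/30\rfloor$, and let $E$ be the event that every move among the first $n'$ steps is the letter $b$. Then
\[
\PP(E)=(1-3\kappa/4)^{n'}\ge e^{-\kappa n/30}.
\]
Given $E$, the steps remain independent and each is a deposit with probability at least $1-2\kappa$. Each of the first $n'$ steps is the move $b$ with probability at least $\kappa/4$.

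Let $T$ consist of the times of blue deposits in $(0,n']$, together with the times of red deposits in $(n',n]$ made at distance greater than $n_l$ from $\langle b\rangle$. On $E$, all these blue deposits lie over $\langle b\rangle$. Their distances from the red ones lie in $(n_l,n]$, and $n<\sqrt{n_{l+1}}$. Hence $\{v_k:k\in T\}$ is stable.

There are $e^{O(\sqrt n)}$ elements of length at most $n$ within distance $n_l=\sqrt n$ of $\langle b\rangle$. By Lemma \ref{tree} (iii), the expected time spent among them during $(n',n]$ is $O(\sqrt n)$. It follows that
\[
\EE(\#T\mid E)\ge(1-2\kappa)\Big(\frac{2n'}3+\frac{n-n'}3\Big)-o(n)\ge\Big(\frac13+\frac1{90}-\eta\Big)n-o(n).
\]
Given $E$ and a deposit at any time, the expected further time spent at the same site is at most $4/\kappa$ up to time $n'$, and at most $3/(2\kappa)$ afterwards. Thus $\EE(\Delta_n\mid E)\le6n/(\kappa r)\le\eta n$. Also $\EE(N_n\mid E)\le\eta n$. Lemma \ref{stable} gives
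\[
\EE(|S_n|\mid E)\ge\Big(\frac13+\frac1{90}-5\eta\Big)n-o(n)\ge(s'+\eta)n
\]
for large $n$. Since $|S_n|\le n$, this implies $\PP(|S_n|\ge s'n\mid E)\ge\eta$. Therefore
\begin{equation}\label{good}
\limsup_{n\to\infty}\frac1n\log\PP(|S_n|\ge s'n)\ge-\frac\kappa{30}.
\end{equation}

Inequalities \eqref{bad} and \eqref{good} prove the first assertion. An LDP with speed $n$ and rate function $\Lambda$ would give
\[
\limsup_{n\to\infty}\frac1n\log\PP(|S_n|\ge s'n)\le-\inf_{x\ge s'}\Lambda(x)\le-\inf_{x>s}\Lambda(x)\le\liminf_{n\to\infty}\frac1n\log\PP(|S_n|>sn),
\]
which contradicts it.~~$\Box$

\vskip 0.5cm

\noindent{\bf References}

\begin{enumerate}

\item Baum, L. E., Katz, M.: Convergence rates in the law of large numbers. Trans. Amer. Math. Soc. {\bf 120}, 108-123 (1965).

\item Boulanger, A., Mathieu, P., Sert, C., Sisto, A.: Large deviations for random walks on Gromov-hyperbolic spaces. Ann. Sci. \'Ec. Norm. Sup\'er. {\bf 56} (2023); arXiv:2008.02709.

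\item Collins, D. J., Huebschmann, J.: Spherical diagrams and identities among relations. Math. Ann. {\bf 261}, 155-183 (1982).

\item Corso, E.: Large deviations for random walks on free products of finitely generated groups. Electron. J. Probab. {\bf 26} (2021).

\item Cram\'er, H.: Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. Actualit\'es Sci. Indust. {\bf 736}, 5-23 (1938).

\item Gantert, N.: A note on logarithmic tail asymptotics and mixing. Statist. Probab. Lett. {\bf 49}, 113-118 (2000).

\item Gou\"ezel, S.: Exponential bounds for random walks on hyperbolic spaces without moment conditions. Tunisian J. Math. {\bf 4}, 635-671 (2022).

\item Hammersley, J. M.: Postulates for subadditive processes. Ann. Probab. {\bf 2}, 652-680 (1974).

\item Hoffmann-J{\o}rgensen, J.: Sums of independent Banach space valued random variables. Studia Math. {\bf 52}, 159-186 (1974).

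\item Hsu, P. L., Robbins, H.: Complete convergence and the law of large numbers. Proc. Nat. Acad. Sci. U.S.A. {\bf 33}, 25-31 (1947).

\item Hu, Y. J., Nyrhinen, H.: Large deviations view points for heavy-tailed random walks. J. Theoret. Probab. {\bf 17}, 761-768 (2004).

\item Kaimanovich, V. A., Vershik, A. M.: Random walks on discrete groups: boundary and entropy. Ann. Probab. {\bf 11}, 457-490 (1983).

\item Kesten, H.: Symmetric random walks on groups. Trans. Amer. Math. Soc. {\bf 92}, 336-354 (1959).

\item Kesten, H.: Contribution to the discussion of J. F. C. Kingman, Subadditive ergodic theory. Ann. Probab. {\bf 1}, 883-909 (1973).

\item Khare, A., Rajaratnam, B.: The Hoffmann-J{\o}rgensen inequality in metric semigroups. Ann. Probab. {\bf 45}, 4101-4111 (2017).

\item Kingman, J. F. C.: The ergodic theory of subadditive stochastic processes. J. Roy. Statist. Soc. Ser. B {\bf 30}, 499-510 (1968).

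\item Li, D., Miao, Y.: A supplement to the laws of large numbers and the large deviations. arXiv:2007.05150 (2020).

\item Lyndon, R. C., Schupp, P. E.: Combinatorial Group Theory. Springer-Verlag, Berlin (1977).

\item Ol'shanskii, A. Yu.: Geometry of Defining Relations in Groups. Kluwer, Dordrecht (1991).

\item Ol'shanskii, A. Yu.: Distortion functions for subgroups. In: Geometric Group Theory Down Under, 281-291. de Gruyter, Berlin (1999).

\item Spitzer, F.: A combinatorial lemma and its application to probability theory. Trans. Amer. Math. Soc. {\bf 82}, 323-339 (1956).

\item Woess, W.: Random Walks on Infinite Graphs and Groups. Cambridge University Press, Cambridge (2000).

\end{enumerate}

\end{document}
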